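# Regular parametric survival estimators are not doubly robust under the null when censoring depends on the exposure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gabriel et al. (2024) state that a propensity score weighted proportional hazards model, fit by partial or full likelihood, is doubly robust under the null if the censoring hazard has no exposure–covariate interaction. We show that the full likelihood half of this statement fails when censoring depends on the exposure, and that no regular parametric method can restore it. Consider any method that solves for $K$ parameters, has a unique and continuous population solution, and responds to a true effect in an exponential model. If its sampling error is at most $(V/n)^{1/2}$ uniformly near that model, then its asymptotic bias is at least of order $(1+KV)^{-m}$ in some randomized trial with no effect. Here $m=s+r+1$, where the event hazard has $s$ bounded derivatives and the between-arm difference in censoring hazards has $r$. Weighted likelihood with a piecewise polynomial log baseline hazard attains this order, given bounded covariates and hazards and a correct logistic propensity score. The best simultaneous bound on null error and sampling error has order $n^{-1/2}+(nK)^{-m/(2m+1)}$. Finally, an unspecified baseline is not enough by itself: under an integrability condition, every linear transformation model with smooth log-concave errors, other than the Cox model, has a biased likelihood target in some null trial.

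## 1 Introduction

Inverse probability of treatment weighting (IPTW) is often combined with an adjusted proportional hazards model in the hope that only one of the two models needs to be right. Gabriel et al. (2024) show that this hope is generally misplaced. Their positive result concerns the null of no exposure effect. There, a correct propensity score is said to protect against a wrong outcome model under what they call type A censoring, which allows dropout to differ between exposure groups. They state this for the Cox model and, in their Section 3.2 and Table 1, for parametric models such as the Weibull.

We ask how far this protection extends beyond the Cox model. It does not extend to the exponential, Weibull or Gompertz models. One might then try splines, a parametric censoring model, or an augmentation term. Our main result is a lower bound for all such repairs at once, provided the resulting equations have a unique, continuous solution and can register a true effect. The bound relates three quantities: bias under the null, sampling error, and the number of parameters. It is attained, up to constants, by an estimator of the kind that Gabriel et al. study.

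Section 2 defines terms and reviews earlier work. Section 3 gives the counterexample, and Section 4 gives the lower bound and the matching estimator. Section 5 considers other models with an unspecified baseline. Sections 6 and 7 summarize and discuss the results. All proofs are in the supporting information at the end.

## 2 Notation and preliminaries

Let $X$ be a binary exposure, $Z\in\mathbb R^d$ baseline covariates, $T$ the event time and $C$ the censoring time, with $T\perp C\mid X,Z$. Follow-up ends at time 1. We observe $n$ independent copies of $O=(X,Z,\widetilde T,\Delta)$, where $\widetilde T=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. The law of $O$ is $P$. Write $N(t)=\Delta I(\widetilde T\le t)$ and $Y(t)=I(\widetilde T\ge t)$. The IPT weight $W$ is the inverse of the conditional probability, given $Z$, of the exposure received.

For an integer $k\ge0$, $\|f\|_{(k)}$ is the largest essential supremum on $[0,1]$ of $|f|$ and the absolute values of its first $k$ weak derivatives. Except in Sections 3 and 5, $Z$ has a fixed law with bounded support and nonsingular covariance.

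### 2.1 Terms and concepts

**Type A censoring.** The censoring hazard has the form
$$\lambda_C(t\mid x,z)=a_0(t)+x\,a_1(t)+a_2(t,z).\tag{1}$$
This includes all censoring hazards that depend only on time and exposure.

**The null class.** Fix integers $s,r\ge0$ and a bound $L\ge2$, and put
$$m=s+r+1 .$$
The class $\mathcal N$ consists of the laws satisfying three conditions.

- The propensity score is logistic in $(1,Z)$, with coefficient vector of norm at most $L$.
- The event hazard $\lambda(t\mid z)$ does not depend on $x$, is at least $1/L$, and has $\|\lambda(\cdot\mid z)\|_{(s)}\le L$.
- Censoring follows (1), with $\|a_0\|_{(0)}$, $\|a_1\|_{(r)}$ and $\|a_2(\cdot,z)\|_{(s)}$ at most $L$.

The propensity model is correct throughout $\mathcal N$. An estimator that is doubly robust under the null must therefore converge to zero at every law in $\mathcal N$.

**Nearly exponential trials.** Fix $\kappa\in(0,1/2]$, as small as desired. In the class $\mathcal T$, $X$ is a fair coin and $Z$ is independent of $(X,T,C)$. The event and censoring hazards in each arm, $\lambda_x(t)$ and $c_x(t)$, take values in $[1-\kappa,1+\kappa]$. For a function $g$ with $|g|\le\kappa$, let $Q_g\in\mathcal T$ be the trial with
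$$\lambda_x(t)=1+xg(t),\qquad c_x(t)=1-xg(t).$$
For a constant $\eta$, the trial $Q_\eta$ has constant hazards and hazard ratio $1+\eta$.

**Methods with $K$ parameters.** For $K\ge1$, such a method has a population value $\theta(P)$ in a set $\Theta\subset\mathbb R^K$. It reports an effect $\beta(P)$, which is any real function of $\theta(P)$. We require the following.

- **(M1)** For $P\in\mathcal T$, $\theta(P)$ is the unique solution in $\Theta$ of a system $E_P\psi(O;\theta)=0$. Alternatively, it is the unique maximizer of a finite criterion $E_P\ell(O;\theta)$.
- **(M2)** $\theta(P)$ is continuous on $\mathcal T$ in total variation.
- **(M3)** $|\beta(Q_\eta)|\ge b\eta$ for $0\le\eta\le\kappa$, where $b\in(0,1/2]$ is fixed.

The count $K$ includes the parameters of all outcome, propensity and censoring models, and any standardized means. Condition (M3) excludes methods that always report zero. A method that returns the true log hazard ratio at $Q_\eta$ satisfies it with $b=1/2$. One that returns the true survival difference at time $t\in(0,1]$ satisfies it with $b=te^{-2t}$.

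**Sampling error.** An estimator $\widehat\beta$ has sampling error at most $R$ for the method if
$$P\{|\widehat\beta-\beta(P)|>R\}\le 1/10\quad\text{for all }P\in\mathcal T.\tag{2}$$
Usually $\widehat\beta$ solves the sample equations, but we do not require this. The method may change with $n$. We call it *regular* if it does not, and if (2) holds with $R=(V/n)^{1/2}$ for some $V$ and all large $n$. For small $\kappa$, smooth estimating equations with a nonsingular derivative at $Q_0$ satisfy (M1), (M2) and this root-$n$ condition. Section S2 gives precise conditions.

### 2.2 Earlier work on misspecification and on counting parameters

The validity of tests from misspecified proportional hazards models in randomized trials was studied by Kong and Slud (1997) and DiRienzo and Lagakos (2001). Gabriel et al. (2024) carry the argument over to IPTW. Statistics that center the exposure within every risk set are not systems of the form (M1), and we do not dispute their robustness. Kosorok et al. (2004) study the limits of misspecified frailty models, which overlap with the models of Section 5.

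Functionals satisfying (M1) have convex level sets (Osband, 1985). This observation underlies the theory of elicitation complexity, which counts the parameters needed to recover a prescribed functional (Frongillo and Kash, 2021; Jia, 2026). Our problem prescribes much less, since away from the null the method may converge to almost anything. In fact, no positive bound on null bias in terms of $K$ alone exists, as Theorem 2 shows. Sampling error has to enter, as it does in the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). Those bounds apply to all estimators, whereas ours separates parametric methods from the Cox estimator.

We borrow several tools. The parameterization of sign functions by a sphere comes from the Hobby–Rice theorem (Hobby and Rice, 1965; Pinkus, 1976). DeVore et al. (1989) use the Borsuk–Ulam theorem to bound nonlinear approximation. Robins et al. (2009) perturb two nuisance functions with common signs. Our upper bound combines the product-of-errors argument for series estimators (Donald and Newey, 1994) with a growing-dimension likelihood expansion (Portnoy, 1988). Friedman (1982) studies piecewise exponential models with a growing number of pieces.

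## 3 IPTW parametric proportional hazards models

Randomize $X$ by a fair coin, so that the correct weights are constant. Let $Z$ be standard exponential and independent of $X$. Given $(X,Z)$, let $T$ be exponential with rate $Z$. There is no dropout when $X=0$. When $X=1$, $C$ is uniform on $(0,2)$ and independent of $(T,Z)$. The null holds and censoring is of type A.

**Proposition 1.** *Fit the model $\lambda_0(t;\nu)e^{\beta X}$ to this trial by maximum likelihood, with an exponential, Weibull or Gompertz baseline. In each case the population score equations have no solution with $\beta=0$.*

All three families contain the true conditional baseline hazard, which is constant. The only modeling error is the omission of $\log Z$.

The exponential fit converges to the hazard ratio
$$\frac{(3-2\log2)\log 2}{3\log2-1}\approx1.036 .$$
If follow-up instead ends at a time $\tau\ge2$, the limit is about $0.696\,(1+\tau)\log(1+\tau)/\tau$. This is about 1.83 at $\tau=10$ and is unbounded in $\tau$.

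The reason is as follows. Let $\pi(t)$ be the exposed share of the weighted population risk set. Let $D(t)$ be the weighted rate of observed minus fitted events when $\beta$ is held at zero. Under the null and (1), the expected score for $\beta$ is
$$\int\pi(t)D(t)\,dt.\tag{3}$$
The Cox baseline makes $D$ vanish at every time. A parametric baseline with an intercept makes $\int D$ vanish. That is enough when $a_1=0$, because $\pi$ is then constant, but not when $\pi$ varies.

## 4 Methods with K parameters

### 4.1 A lower bound

**Theorem 1.** *There is $c>0$, depending only on $s,r,\kappa,b$, with the following property. Suppose that a method with $K$ parameters satisfies (M1)–(M3), and that some estimator based on $n$ observations satisfies (2). Then there is a trial $P\in\mathcal N\cap\mathcal T$, with infinitely differentiable hazards, such that*
$$|\beta(P)|+2R\ \ge\ c\,(1+KnR^2)^{-m}.$$

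Setting $R=(V/n)^{1/2}$ and taking $n$ large gives the following.

**Corollary 1.** *For every regular method satisfying (M1)–(M3), there is a randomized trial with no exposure effect, and censoring that depends only on the exposure, in which*
$$|\beta(P)|\ge \tfrac c2(1+KV)^{-m}.$$
*Hence no such method is doubly robust under the null for type A censoring.*

The corollary applies to standardized survival differences as well as to hazard ratios. Adding a parametric censoring model or an augmentation term does not avoid it, as long as the stacked equations remain regular.

The proof finds two null trials that give identical values of all $K$ parameters. Their equal mixture must give these values too. In the mixture, however, the exposure multiplies the hazard by $1+\eta$ outside a short set of times. A precise method cannot rely mainly on that set, so it must report an effect in the mixture, and hence in both null trials.

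### 4.2 An estimator that attains the bound

Choose $w\in(0,1]$, end follow-up at $w$, and divide $[0,w]$ into $J$ equal intervals. Use the working model
$$\lambda(t\mid x,z)=\exp\{q(t)+\beta x+\gamma^{\top}z\},\tag{4}$$
where $q$ is an unrestricted polynomial of degree at most $p=\max(s-1,r)$ on each interval. Fit the logistic propensity score by maximum likelihood, and then fit (4) by IPTW full likelihood. Put $\widehat\beta=0$ if either fit fails to exist. There are $(p+1)J+2d+2$ parameters. For $s=r=0$, this is the IPTW piecewise exponential model.

**Theorem 2.** *This method satisfies (M1)–(M3). There are constants $c_0\in(0,1]$ and $C_0$, depending only on $s,r,L$ and the law of $Z$, such that:*

1. *$|\beta(P)|\le C_0(w/J)^m$ for every $P\in\mathcal N$.*
2. *If $J^2\le c_0nw$, then $P\{|\widehat\beta-\beta(P)|>C_0(nw)^{-1/2}\}\le1/10$ for every $P\in\mathcal N\cup\mathcal T$.*

Part 1 allows confounding, covariate-dependent censoring and a wrong covariate model. If instead (4) is correct, the limit is the true log hazard ratio for any bounded positive weights, as usual.

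Here $K$ is of order $J$ and we may take $V=C_0^2/w$. The bias is thus at most of order $(KV)^{-m}$, so Corollary 1 is sharp in both $K$ and $V$ once each exceeds a fixed constant.

To combine the two errors, say that a method and its estimator have *accuracy* $\epsilon$ if (2) holds with $R=\epsilon$ and $P(|\widehat\beta|>\epsilon)\le1/10$ for all $P\in\mathcal N$. The first requirement ties the estimator to its equations. The second is robustness under the null.

**Corollary 2.** *Let $K\ge p+2d+3$, and let $n$ exceed a constant not depending on $K$. The best accuracy among methods with at most $K$ parameters satisfying (M1)–(M3) is bounded above and below by constant multiples of*
$$n^{-1/2}+(nK)^{-m/(2m+1)} .$$
*In particular, root-$n$ accuracy is possible if and only if $K$ is at least of order $n^{1/(2m)}$.*

If the hazards are only assumed bounded, then $m=1$. A fixed number of parameters then gives accuracy $n^{-1/3}$ at best, and root-$n$ accuracy needs on the order of $\sqrt n$ parameters.

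## 5 Other models with an unspecified baseline

One might conclude that leaving the baseline free is all that matters. To examine this, consider the linear transformation model
$$H(T)=-\beta X-\gamma Z+\varepsilon .$$
Here $H$ is any continuously differentiable function on $(0,1]$ with $H'>0$ and $H(0+)=-\infty$. The error $\varepsilon$ has a known density $f_\varepsilon$ and hazard $\lambda_\varepsilon$. The Cox model is the case in which $\log\lambda_\varepsilon$ is affine.

**Theorem 3.** *Let $f_\varepsilon$ be positive, infinitely differentiable and log-concave on $\mathbb R$, with $\int f_\varepsilon(v)|\log f_\varepsilon(v+u)|\,dv<\infty$ for every $u$. Suppose $\log\lambda_\varepsilon$ is not affine. Then there is a randomized trial with one binary covariate, no exposure effect, and censoring that depends only on the exposure, in which the supremum of the expected log likelihood over $\beta=0$ is strictly below its unrestricted supremum.*

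This covers the proportional odds model, the probit model, and gamma frailty models with a fixed positive variance. Table 1 collects the conclusions.

**Table 1.** Behavior under the null with a correct propensity score and type A censoring that may depend on the exposure.

| Method | Population effect always zero? | Source |
|---|---|---|
| Cox, partial likelihood | Yes | Gabriel et al. (2024) |
| Exponential, Weibull, Gompertz | No | Proposition 1 |
| Any regular method satisfying (M1)–(M3) | No | Corollary 1 |
| Model (4), fixed $J$ and $w$ | No, but of optimal order on $\mathcal N$ | Corollary 1, Theorem 2 |
| Non-Cox models of Theorem 3 | No | Theorem 3 |

## 6 Summary

First, the null double robustness of IPTW Cox regression does not carry over to regular parametric methods when dropout may differ between exposure groups.

Second, the loss has an exact order on the classes considered. With $K$ parameters and squared sampling error $V/n$, the smallest worst-case null bias has order $(KV)^{-m}$. Ordinary weighted likelihood with a suitable baseline and follow-up period attains it.

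Third, among the transformation models of Section 5 fit by likelihood, the protection is specific to proportional hazards.

## 7 Discussion

The bias arises from the product of an error in the baseline hazard and a drift in the composition of the risk set. It can therefore be small and easy to miss. In their type A null simulation with a wrong outcome model, Gabriel et al. report a bias of 0.006 for both parametric fits and 0.000 for the Cox fit, with a Monte Carlo standard error of about 0.002. This is compatible with our results, although we have not examined that design.

Our bounds are sharp in order, and we have not optimized the constants. They concern estimation error and do not establish coverage of confidence intervals. They do not cover data-driven model selection or Kaplan–Meier censoring weights, which generally fall outside (M1) and (M2). Where protection under the null is the aim and dropout differs between groups, the results favor the partial likelihood, or a baseline whose dimension grows with the sample.

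## Supporting information

### S1 Proof of Proposition 1

In both arms, the marginal survival function and the marginal hazard equal $1/(1+t)$. The censoring survival functions are $G_0=1$ and $G_1=1-t/2$. The exponential fit gives arm $x$ the rate
$$\int_0^1 G_x(1+t)^{-2}dt\Big/\int_0^1 G_x(1+t)^{-1}dt .$$
This is $1/(2\log2)$ for $x=0$ and $(3-2\log 2)/(6\log2-2)$ for $x=1$, which proves the exponential case. With follow-up to $\tau\ge2$, the rates are $\tau/\{(1+\tau)\log(1+\tau)\}$ and $(2-\log3)/(3\log3-2)$.

For the other models, $\log\lambda_0=\nu_1+\nu_2v$, where $v=\log t$ (Weibull) or $v=t$ (Gompertz). Suppose the score equations hold with $\beta=0$, and put
$$D(t)=\frac{G_0(t)+G_1(t)}{1+t}\Big\{\frac1{1+t}-\lambda_0(t)\Big\}.$$
The equations say that $D$ is orthogonal on $(0,1)$ to $1$, $v$ and $\pi=G_1/(G_0+G_1)=1-2/(4-t)$.

The function $-\log(1+t)$ is strictly convex in $t$ and strictly concave in $\log t$. So $D$ has at most two zeros, and there are three cases.

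- If $D$ does not change sign, then $\int D\,dt\ne0$.
- If it changes sign once, at $v_1$, then $\int(v-v_1)D\,dt\ne0$.
- If it changes sign twice, subtract from $\pi$ its chord in $v$ through those two points. Since $\pi$ is strictly concave in both $t$ and $\log t$, the difference changes sign exactly there. Its integral against $D$ is not zero.

Each case contradicts orthogonality. ∎

### S2 Proof of Theorem 1

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere $S^K\subset\mathbb R^{K+1}$ to $\mathbb R^K$ takes the same value at some pair $\xi,-\xi$. Set
$$h=(1+64KnR^2/b^2)^{-1}\in(0,1].$$

**Step 1: a sphere of functions.** For $\xi\in S^K$, put $t_0=0$ and $t_j=\xi_1^2+\dots+\xi_j^2$. Let $\sigma_\xi$ equal $\operatorname{sign}(\xi_j)$ on $[t_{j-1},t_j)$, and zero outside $[0,1)$. The map $\xi\mapsto\sigma_\xi$ is odd. It is continuous into $L^1$, because an interval shrinks to a point when its sign changes.

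Fix an infinitely differentiable probability density $k$ on $\mathbb R$ supported in $[0,1]$, and define
$$u_\xi(t)=\int\sigma_\xi(t-hv)k(v)\,dv .$$
The map $\xi\mapsto u_\xi$ is odd and continuous into $C^1[0,1]$. Moreover,
$$u_\xi(0)=0,\qquad |u_\xi|\le1,\qquad |u_\xi^{(j)}|\le h^{-j}\int|k^{(j)}| .$$
On $[0,1]$ we have $u_\xi^2=1$ outside $\bigcup_{j=0}^K[t_j,t_j+h]$. Hence
$$\int_0^1(1-u_\xi^2)^2dt\le(K+1)h\le2Kh.\tag{5}$$

**Step 2: a sphere of null trials.** For a small constant $\rho>0$, put
$$\epsilon=\rho h^s,\qquad\delta=\rho h^{r+1},\qquad\eta=\epsilon\delta=\rho^2h^m .$$
Writing $u=u_\xi$, let $P_\xi$ be the randomized trial with hazards
$$\lambda_0=\lambda_1=1+\epsilon u,\qquad c_x=1-\epsilon u-x\,\frac{\delta u'}{1+\delta u}.$$
By Step 1, $\|\epsilon u\|_{(s)}$ and $\|\delta u\|_{(r+1)}$ are at most $\rho$ times a constant depending only on $s,r$. We can therefore fix $\rho$, depending only on $s,r,\kappa$, so that $\eta\le\kappa$ and $P_\xi\in\mathcal N\cap\mathcal T$. The components in (1) are $a_0=1-\epsilon u$, $a_1=-\{\log(1+\delta u)\}'$ and $a_2=0$.

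Since $u(0)=0$, the probability of being at risk at time $t$ in arm $x$ is $e^{-2t}(1+x\delta u)$. The law of $(\widetilde T,\Delta)$ in that arm thus has three parts:
$$\begin{aligned}
\text{event density:}&\quad e^{-2t}(1+x\delta u)(1+\epsilon u),\\
\text{dropout density:}&\quad e^{-2t}\{(1+x\delta u)(1-\epsilon u)-x\delta u'\},\\
\text{mass at time 1:}&\quad e^{-2}\{1+x\delta u(1)\}.
\end{aligned}$$
In particular, $\xi\mapsto P_\xi$ is continuous in total variation. Averaging each expression over $u$ and $-u$ gives $e^{-2t}(1+x\eta u^2)$, $e^{-2t}(1-x\eta u^2)$ and $e^{-2}$. That is,
$$\tfrac12(P_\xi+P_{-\xi})=Q_{\eta u_\xi^2}.\tag{6}$$

**Step 3: matching the parameters.** By (M2) and the Borsuk–Ulam theorem, there is $\xi$ with $\theta(P_\xi)=\theta(P_{-\xi})$. A common root, or common maximizer, for two laws is also one for their average. Uniqueness in (M1), together with (6), gives
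$$\beta(P_\xi)=\beta(Q_{\eta u_\xi^2}).\tag{7}$$

**Step 4: comparison with a true effect.** For $|g|,|\tilde g|\le1/2$,
$$\mathrm{KL}(Q_g,Q_{\tilde g})\le\chi^2(Q_g,Q_{\tilde g})=\int_0^1\frac{e^{-2t}(g-\tilde g)^2}{1-\tilde g^2}\,dt\le\tfrac43\|g-\tilde g\|_{L^2}^2 .$$
Suppose $Q_g,Q_{\tilde g}\in\mathcal T$ and $\|g-\tilde g\|_{L^2}\le(2n)^{-1/2}$. By Pinsker's inequality, the two laws of the sample are within total variation $3^{-1/2}<0.8$. By (2), the events $\{|\widehat\beta-\beta(Q_g)|\le R\}$ and $\{|\widehat\beta-\beta(Q_{\tilde g})|\le R\}$ must then intersect. Thus
$$\|g-\tilde g\|_{L^2}\le(2n)^{-1/2}\quad\Longrightarrow\quad|\beta(Q_g)-\beta(Q_{\tilde g})|\le2R.\tag{8}$$

By (5), the segment from the function $\eta u_\xi^2$ to the constant $\eta$ can be divided into at most $1+2\eta(nKh)^{1/2}$ steps of this size. Therefore
$$|\beta(Q_{\eta u_\xi^2})-\beta(Q_\eta)|\le2R+4R\eta(nKh)^{1/2}\le2R+b\eta/2,$$
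where the last inequality uses the choice of $h$. With (7) and (M3), this gives
$$|\beta(P_\xi)|+2R\ \ge\ \frac{b\rho^2h^m}2\ \ge\ \frac{b\rho^2}{2}\Big(\frac{b^2}{64}\Big)^m(1+KnR^2)^{-m}.\qquad∎$$

**Smooth estimating equations.** We verify the claim at the end of Section 2.1. Let $\psi\in\mathbb R^K$ be continuously differentiable near a root $\theta_0$ for $Q_0$. Suppose that $\psi$ and its derivative have a $Q_0$-square-integrable envelope there, that $A=E_{Q_0}\partial_\theta\psi(O;\theta_0)$ is nonsingular, and that the reported effect is Lipschitz in $\theta$.

On $\mathcal T$, $dP/dQ_0=1+O(\kappa)$ uniformly. Take $\Theta$ to be a small closed ball around $\theta_0$, and then take $\kappa$ small. The map $\theta\mapsto\theta-A^{-1}E_P\psi(O;\theta)$ then has Lipschitz constant at most $1/4$ and moves $\theta_0$ by at most a quarter of the radius. The contraction theorem gives (M1) and (M2).

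Now apply Chebyshev's inequality to the sample means of $\psi(O;\theta_0)$, $\partial_\theta\psi(O;\theta_0)$ and $\sup_\Theta\|\partial_\theta\psi(O;\theta)-\partial_\theta\psi(O;\theta_0)\|$. With probability tending to one uniformly on $\mathcal T$, the sample map is a contraction of $\Theta$ with constant $1/2$. Its fixed point satisfies
$$|\widehat\theta-\theta(P)|\le2\Big|A^{-1}n^{-1}\sum_i\psi\{O_i;\theta(P)\}\Big|,$$
which is uniformly $O_P(n^{-1/2})$.

### S3 Proof of Theorem 2

In this section $c$ and $C$ denote positive constants depending only on $s,r,L$ and the law $F$ of $Z$. Let $h=w/J$ and $P\in\mathcal N\cup\mathcal T$.

Let $\mathcal F$ be the linear space of functions $f=q(t)+\beta x+\gamma^\top z$ in (4), with norm
$$\|f\|^2=\beta^2+|\gamma|^2+w^{-1}\int_0^wq^2dt .$$
On any interval, the supremum, mean absolute value and root mean square of a polynomial of degree at most $p$ are comparable, with constants depending only on $p$. In particular, $\|f\|_\infty\le C\sqrt J\,\|f\|$.

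The at-risk probability $y(t\mid x,z)$ lies in $[c,1]$. With $dx$ denoting counting measure on $\{0,1\}$, define
$$d\mu=w^{-1}y(t\mid x,z)\,dt\,dx\,dF(z),\qquad 0\le t\le w.$$
The population weighted log likelihood, divided by $w$, is
$$\ell(f)=\int(\lambda f-e^f)\,d\mu .$$
Because $1,x,z_1,\dots,z_d$ are linearly independent under $dx\,dF$,
$$c\|f\|^2\le\int f^2d\mu\le C\|f\|^2,\qquad\int|f|\,d\mu\ge c(|\beta|+|\gamma|).\tag{9}$$

**Step 1: the population fits are bounded.** For $\lambda\in[1/L,L]$, we have $\lambda f-e^f\le C-c|f|$. So $\ell$ is coercive and strictly concave, and it has a unique maximizer $f^*=q^*+\beta^*x+\gamma^{*\top}z$. Comparison with $f=0$, and (9), show that $|\beta^*|+|\gamma^*|\le C$.

With these coefficients held fixed, $q^*$ maximizes the contribution of each interval separately. Comparison with $q=0$ on an interval bounds the mean of $|q^*|$ there, and hence its supremum. Thus $\|f^*\|_\infty\le C$. The same argument bounds the maximizer $f^\circ=q^\circ+\gamma^{\circ\top}z$ under the constraint $\beta=0$.

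The logistic score has a unique population root, so the stacked score equations satisfy (M1). On $\mathcal T$, $\ell$ is continuous in $P$ uniformly over bounded sets of $f$, and its unique maximizer stays in a fixed compact set. This gives (M2). At $Q_\eta$ the model is correct, so $\beta^*=\log(1+\eta)\ge\eta/2$, which gives (M3).

**Step 2: bias under the null.** Let $P\in\mathcal N$, and let $A_j$ and $\Lambda$ be the time integrals of $a_j$ and $\lambda$. Then
$$y(t\mid x,z)=e^{-A_0(t)-xA_1(t)}M(t,z),\qquad M=e^{-\Lambda-A_2}.$$
With expectations taken over $Z\sim F$, define three functions of time:
$$\pi=\frac{e^{-A_1}}{1+e^{-A_1}},\qquad
\bar\lambda=\frac{E(M\lambda)}{E(Me^{\gamma^{\circ\top}Z})},\qquad
\omega=e^{-A_0}(1+e^{-A_1})E(Me^{\gamma^{\circ\top}Z}).$$
They satisfy $\|\pi\|_{(r+1)}\le C$, $\|\log\bar\lambda\|_{(s)}\le C$ and $c\le\omega\le C$.

Up to a term free of $q$, $\ell(q+\gamma^{\circ\top}z)$ equals $w^{-1}\int_0^w\omega(\bar\lambda q-e^q)\,dt$. Hence $q^\circ$ minimizes
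$$\int_0^w\omega\{e^q-\bar\lambda-\bar\lambda(q-\log\bar\lambda)\}\,dt .$$
For bounded $q$, the integrand is comparable to $(q-\log\bar\lambda)^2$. Compare $q^\circ$ with the piecewise Taylor polynomial of $\log\bar\lambda$ of degree $s-1$, or with zero if $s=0$. This yields
$$w^{-1}\int_0^w(\bar\lambda-e^{q^\circ})^2dt\le Ch^{2s}.$$

As in (3), the derivative of $\ell$ with respect to $\beta$ at $f^\circ$ is
$$U=w^{-1}\int_0^w\pi\,\omega\,(\bar\lambda-e^{q^\circ})\,dt .$$
The score equations for $q^\circ$ allow us to subtract from $\pi$ its piecewise Taylor polynomial of degree $r$. The remainder is at most $Ch^{r+1}$, so the Cauchy–Schwarz inequality gives $|U|\le Ch^m$.

All other derivatives of $\ell$ vanish at $f^\circ$, and all derivatives vanish at $f^*$. By Step 1 and (9),
$$U\beta^*=\int(e^{f^*}-e^{f^\circ})(f^*-f^\circ)\,d\mu\ge c(\beta^*)^2 .$$
This proves part 1.

**Step 3: a bounded direction that isolates $\beta$.** Return to $P\in\mathcal N\cup\mathcal T$, and put $\mathcal H(f,g)=\int fg\,e^{f^*}d\mu$. By (9) and Step 1, this form has eigenvalues in $[c,C]$. So there is $g\in\mathcal F$, with $\|g\|\le C$, such that $\mathcal H(g,f)$ is the coefficient of $x$ in $f$ for every $f\in\mathcal F$.

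On each interval, $g$ is orthogonal to all polynomials in $t$ of degree at most $p$. Its polynomial part is therefore minus the weighted least squares projection of its part in $(x,z)$. The latter is bounded, so the polynomial part has bounded mean square on each interval. It follows that $\|g\|_\infty\le C$.

**Step 4: sampling error.** All $O_P$ bounds below are uniform in $P,J,w$. Note that $J^2\le c_0nw$ forces $n\ge1/c_0$.

The logistic likelihood is concave, with bounded covariates and uniformly nonsingular information. Its maximizer is therefore uniformly root-$n$ consistent, and $\max_i|\widehat W_i-W_i|=O_P(n^{-1/2})$. Define
$$S(f)=\frac1{nw}\sum_i\widehat W_i\int_0^wf\,(dN_i-Y_ie^{f^*}dt),$$
$$\widehat{\mathcal H}(f_1,f_2)=\frac1{nw}\sum_i\widehat W_i\int_0^wf_1f_2\,Y_ie^{f^*}dt,$$
where functions are evaluated at $(t,X_i,Z_i)$. We claim that
$$\|S\|=O_P\Big(\sqrt{\tfrac J{nw}}\Big),\qquad S(g)=O_P\Big(\tfrac1{\sqrt{nw}}\Big),\qquad\|\widehat{\mathcal H}-\mathcal H\|=O_P\Big(\sqrt{\tfrac Jn}\Big).\tag{10}$$

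First use the true weights, so that $S$ has mean zero and $\widehat{\mathcal H}$ has mean $\mathcal H$. The $i$th integral in $S(f)$ is at most $C\|f\|_\infty\{N_i(w)+w\}$ in absolute value, and $E\{N_i(w)+w\}^2\le Cw$. Chebyshev's inequality gives the first two bounds, using $\|f\|_\infty\le C\sqrt J\|f\|$ and $\|g\|_\infty\le C$. The form $\widehat{\mathcal H}$ is an average of $n$ independent matrices, each with operator norm at most $C$ and dimension at most $CJ$. Each has squared Frobenius norm at most $CJ$, which gives the third bound.

Since $(nw)^{-1}\sum_i\{N_i(w)+w\}=O_P(1)$, estimating the weights changes the three quantities by $O_P(\sqrt{J/n})$, $O_P(n^{-1/2})$ and $O_P(n^{-1/2})$ respectively. This proves (10).

Work on an event of probability at least $9/10$ on which these bounds, and the bound on the weights, hold with fixed constants. If $c_0$ is small, $\widehat{\mathcal H}$ has eigenvalues at least $c$ on this event. The sample criterion $\widehat\ell$ is then strictly concave. For $v\in\mathcal F$ with $\|v\|_\infty\le1$, the inequality $e^v-1-v\ge v^2/3$ gives
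$$\widehat\ell(f^*+v)-\widehat\ell(f^*)\le\|S\|\,\|v\|-c\|v\|^2 .$$
The condition $\|v\|_\infty\le1$ holds on a ball of radius $1/(C\sqrt J)$. If $J^2\le c_0nw$ with $c_0$ small, the right side is negative on the boundary of that ball. So $\widehat\ell$ has a unique maximizer $f^*+\widehat v$, and
$$\|\widehat v\|_\infty\le1,\qquad\|\widehat v\|\le C\sqrt{J/(nw)}.$$

Finally, expand the sample score equation in the direction $g$. We have $|e^{\widehat v}-1-\widehat v|\le\widehat v^2$, and $w^{-1}\int_0^w\widehat v^2dt\le C\|\widehat v\|^2$ for every subject. Hence
$$|S(g)-\widehat{\mathcal H}(g,\widehat v)|\le C\|\widehat v\|^2 .$$
Because $\mathcal H(g,\widehat v)=\widehat\beta-\beta^*$, (10) now yields
$$|\widehat\beta-\beta^*|\le C\{(nw)^{-1/2}+J/(nw)\}\le2C(nw)^{-1/2}.\qquad∎$$

### S4 Proof of Corollary 2

**Lower bound.** Suppose the accuracy is $\epsilon$. For $P\in\mathcal N\cap\mathcal T$, the two requirements together imply $|\beta(P)|\le2\epsilon$. Theorem 1 then gives
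$$4\epsilon\ge c(1+Kn\epsilon^2)^{-m}.$$
If $Kn\epsilon^2\le1$, then $\epsilon$ is bounded below by a constant. Otherwise, $\epsilon^{2m+1}$ is at least a constant times $(nK)^{-m}$. In both cases, $\epsilon$ is at least of order $(nK)^{-m/(2m+1)}$.

Next apply (8) to $Q_0\in\mathcal N$ and $Q_\eta$, with $\eta=\kappa n^{-1/2}$. By (M3), $b\kappa n^{-1/2}\le4\epsilon$.

**Upper bound.** In Theorem 2, take
$$J=\min\Big\{\Big\lfloor\frac{K-2d-2}{p+1}\Big\rfloor,\ \lfloor c_0n^{1/(2m)}\rfloor\Big\},\qquad h=(nJ)^{-1/(2m+1)},\qquad w=Jh .$$
For large $n$, $J$ is at least 1 and is of order $\min\{K,n^{1/(2m)}\}$. Also $w^2\le c_0^{4m/(2m+1)}\le c_0$ and $nw=h^{-2m}$. Hence $J^2=w^2h^{-2}\le c_0nw$. Both bounds in Theorem 2 equal $C_0h^m$, so the accuracy is at most $2C_0(nJ)^{-m/(2m+1)}$. This has the stated order. ∎

### S5 Proof of Theorem 3

**Step 1: construction.** Let $k=(\log\lambda_\varepsilon)'$. Since $k$ is not constant, there are $v_0$ and $\gamma^\circ$ with $k(v_0+\gamma^\circ)\ne k(v_0)$. Choose a smooth admissible $H^\circ$ that equals $v_0+t-1/2$ on $[1/4,1]$. For $z=0,1$, put $k_z(t)=k\{H^\circ(t)+\gamma^\circ z\}$. Then $k_1\ne k_0$ on some open interval $I\subset(1/4,1)$.

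For a smooth function $\phi$ with compact support in $I$, define
$$D_1=\frac{\phi'-k_0\phi}{k_1-k_0},\qquad D_0=\phi-D_1,$$
both extended by zero outside $I$. Then
$$D_0+D_1=\phi,\qquad k_0D_0+k_1D_1=\phi'.\tag{11}$$
The condition $\int k_1D_1=0$ is a single linear constraint on $\phi$. Choose $\phi\not\equiv0$ that satisfies it, with $|\phi|\le1/2$.

Let $X$ and $Z$ be independent fair coins. Give arm $x$ the censoring hazard $1+x\phi$, with survival function $G_x$. Then $\pi=G_1/(G_0+G_1)$ satisfies $\pi'=-\pi(1-\pi)\phi$.

Let $S_z^\circ$ and $\lambda_z^\circ$ be the model's survival and hazard functions at $\theta^\circ=(H^\circ,\gamma^\circ,\beta=0)$, and let $P^\circ$ be the resulting law of $O$. Define the true law $P$ by using, in both arms,
$$S_z(t)=S_z^\circ(t)\Big\{1-\delta\int_0^t\frac{D_z}{(G_0+G_1)S_z^\circ}\Big\}.$$
For small $\delta>0$, this function is positive and decreasing on $[0,1]$. Its hazard $\lambda_z$ satisfies
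$$S_z(\lambda_z-\lambda_z^\circ)=\delta D_z/(G_0+G_1).\tag{12}$$

**Step 2: directional derivatives.** Let $\ell_\theta$ be the log likelihood ratio of one observation at $\theta$ against $\theta^\circ$. Write
$$E_P\ell_\theta=E_{P^\circ}\ell_\theta+\Psi(\theta),\qquad\Psi(\theta)=\int\ell_\theta\,d(P-P^\circ).$$
The first term is at most zero, by Jensen's inequality.

The measure $P-P^\circ$ is supported on $\widetilde T\ge1/4$ and has zero mass in each stratum of $(X,Z)$. Thus $\Psi$ is differentiable along line segments, and the likelihood contribution from before time $1/4$ cancels. Consider a direction in which the log hazard has derivative $\chi(t,x,z)$. The remaining score is $\int_{1/4}^1\chi\,(dN-Y\lambda^\circ_Z\,dt)$, which has mean zero under $P^\circ$. By (12), the derivative of $\Psi$ at $\theta^\circ$ is therefore
$$\frac\delta4\sum_{x,z}\int\chi(t,x,z)\frac{G_x}{G_0+G_1}D_z\,dt.\tag{13}$$

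**Step 3: nothing with $\beta=0$ improves on $\theta^\circ$.** Take any admissible $\theta=(H^\circ+B,\gamma^\circ+g,0)$. In its direction, $\chi=B'+(B+gz)k_z$ on $I$. By (11), expression (13) equals
$$\frac\delta4\Big\{\int(B\phi)'\,dt+g\int k_1D_1\,dt\Big\}=0 .$$
The log likelihood is concave in $(H,\gamma,\beta)$, because a log-concave density has a log-concave survival function. With $\theta_a=\theta^\circ+a(\theta-\theta^\circ)$, it follows that
$$E_P\ell_\theta\le a^{-1}E_P\ell_{\theta_a}\le a^{-1}\Psi(\theta_a)\to0\quad\text{as }a\downarrow0 .$$
So the supremum of $E_P\ell_\theta$ over $\beta=0$ is zero.

**Step 4: a small positive $\beta$ improves on $\theta^\circ$.** In the direction of $\beta$, $\chi=xk_z$. Expression (13) becomes
$$\frac\delta4\int\pi\phi'\,dt=\frac\delta4\int\pi(1-\pi)\phi^2dt>0 .$$
Censoring cannot increase Kullback–Leibler divergence. So at $\theta=(H^\circ,\gamma^\circ,\beta)$,
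$$0\le-E_{P^\circ}\ell_\theta\le\int f_\varepsilon(v)\log\frac{f_\varepsilon(v)}{f_\varepsilon(v+\beta)}\,dv .$$
By concavity, the difference quotients of $\log f_\varepsilon$ for $|\beta|\le1$ lie between those at $\beta=\pm1$, which are integrable against $f_\varepsilon$. The right side is therefore differentiable at its minimum $\beta=0$, and so it is $o(\beta)$. Hence $E_P\ell_\theta>0$ for small $\beta>0$. ∎
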